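# The Capacity of Federated Learning Under Adaptive Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much progress a federated learning (FL) system can make when each client's computation and uplink bandwidth vary arbitrarily over time. For smooth nonconvex losses with bounded gradient variance, we identify one number attached to the schedule of budgets, its *capacity*, that answers this question up to logarithmic factors. The lower bound counts actual bits. It covers every encoding, including data-dependent message lengths, and needs only polylogarithmic dimension. A matching algorithm handles clients with a common objective under any data-independent schedule of whole-word messages, without knowing the schedule in advance. The bounds match whenever no client accumulates more than one minibatch of gradients while uploading $d$ bits, where $d$ is the model dimension. It follows that a speedup by a factor $s$ over single-client SGD, for $s$ above a polylogarithmic threshold, costs $\widetilde\Omega(s\,d\,\epsilon^{-2})$ bits. For sufficiently small $\epsilon$ and at least two local gradients per round, we also determine, up to logarithms, the optimal number of rounds under uniform client sampling and arbitrary heterogeneity. When clients rarely return, compression multiplies the leading $\epsilon^{-4}$ term.

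## 1. Introduction

Compression is expected to let FL keep the speed of many clients while paying for only a small part of their traffic. Convergence bounds encourage this expectation, because the compression ratio usually appears only in lower-order terms (Fatkhullin et al., 2023; Huang et al., 2024). Yan, Zhong, and Zhang (2026) take it further. The stepsizes of their method, ComParFreFL, do not involve the compression ratio, so clients may change that ratio as the network changes.

This freedom raises a basic question. *Given the gradients each client computes and the bits it uploads in each round, what accuracy can the best algorithm reach?* In particular, can cleverly adapted compression preserve parallel speedup with far fewer bits?

The standard lower bounds for compressed nonconvex optimization do not settle this. They restrict algorithms to be zero-respecting and impose an unfavorable compressor (Huang et al., 2022; Tyurin et al., 2024). On their instances each step of progress lies in one coordinate, which another encoder could name with $O(\log d)$ bits. Bounds for arbitrary encodings, such as those of Braverman et al. (2016) and Korhonen and Alistarh (2021), charge for learning one vector. They do not show that this cost recurs at each of $\epsilon^{-2}$ steps.

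### 1.1. Main Contributions

- **A lower bound for every encoding and schedule.** We discount each gradient by the bandwidth available after it was computed. In at least polylogarithmic dimension, reaching accuracy $\epsilon$ requires $\widetilde\Omega(L\Delta/\epsilon^2)$ disjoint time windows that each deliver $\widetilde\Omega(\sigma^2/\epsilon^2)$ discounted gradients. The only exception is a run that has a large backlog and is essentially as slow as single-client SGD (Theorem 1). This gives the price of speedup in bits (Corollary 1).

- **An algorithm that attains the bound.** For clients with a common objective, FlushFL is optimal up to logarithms on every fixed whole-word schedule with small backlog (Theorem 2 and Corollary 2). It needs neither future budgets nor the horizon. With its default constants it is parameter-free in the sense of Yan et al. (2026).

- **The optimal rate under client sampling.** We determine the number of rounds needed with $b$-bit messages, up to logarithms, once $\epsilon$ is below an explicit threshold (Theorem 3). Under a further threshold on $\epsilon$, and with two local gradients per round, the same rate holds for arbitrarily heterogeneous clients.

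## 2. Limits of Adaptive Compression

### 2.1. Problem Formulation

A server and $N$ clients seek a stationary point of $f=\frac1N\sum_i f_i$ on $\mathbb R^d$, starting from $\theta^0=0$.

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.*

**Assumption 2** (Stochastic gradients). *A query of client $i$ at $\theta$ uses a fresh sample. It returns an unbiased estimate of $\nabla f_i(\theta)$ with variance at most $\sigma^2$, where $\sigma>0$.*

A *protocol* runs for $T$ rounds. Round $t$ proceeds as follows.

1. Shared randomness and earlier messages determine, for each client $i$, a budget $K_{i,t}\ge0$ and a finite prefix-free set of binary messages.
2. Client $i$ makes $K_{i,t}$ queries at adaptively chosen points.
3. It uploads any message from its set. We write $b_{i,t}$ for the length of that message.
4. All messages are broadcast at no cost.

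An absent client has $K_{i,t}=0$ and only the empty message. Memory, private randomness, and local processing are unrestricted. At the end, the server outputs a point $\hat\theta$. We call $(K_{i,t},b_{i,t})$ the *schedule*, and let $Q$ be an a priori bound on the total number of queries.

Throughout, $c$ and $C$ denote small and large universal constants. Tildes hide powers of logarithms of the parameters and of the word length $w$ from Section 3.

### 2.2. Development of the Capacity Measure

**Delivered Gradients.** Let $b_i[r,t]=\sum_{r\le t'\le t}b_{i,t'}$. For a window of rounds $W=[t_1,t_2]$, define

$$J(W)=\sum_{i}\sum_{r\in W}K_{i,r}\min\left\{1,\frac{b_i[r,t_2]}{d}\right\}.$$

A gradient counts in full if its owner uploads $d$ more bits before the window closes, and proportionally otherwise. If a window contains several disjoint windows, its value is at least the sum of theirs. We call this property superadditivity.

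**Capacity.** Let $R(v)$ be the largest number of disjoint windows with $J\ge v$. The capacity of a schedule is

$$n^\star=\max\left\{n\in\mathbb Z_{\ge0}: R\!\left(\frac{n\sigma^2}{L\Delta}\right)\ge n\right\}.$$

It is the largest $n$ for which the schedule can supply $n$ steps of minibatch SGD with the optimal batch size.

**Backlog and Depth.** Two further quantities describe what a client can do alone:

$$\kappa=\max_{i,t}\sum_{r\le t}K_{i,r}\,\mathbb 1\{b_i[r,t-1]<d\},\qquad \Lambda=\sum_t\max_i K_{i,t}.$$

The *backlog* $\kappa$ is the largest number of a client's gradients not yet followed by $d$ bits. The *depth* $\Lambda$ is the parallel computing time.

### 2.3. Theoretical Results

**Theorem 1.** *Let $n,v\ge1$, $\lambda=\log(4nv)$, $d\ge C\lambda(\lambda+\log(NQ))$, and*

$$\epsilon=\frac{c}{\lambda^{3/2}}\min\left\{\sqrt{\frac{L\Delta}{n}},\ \frac{\sigma}{\sqrt v}\right\}.$$

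*For every protocol there is an instance satisfying Assumptions 1 and 2, with $f_1=\dots=f_N$ and additive Gaussian noise, on which at least one of the following holds with probability at least $7/8$:*

*(i) $\|\nabla f(\hat\theta)\|>\epsilon$;*

*(ii) $R(v)\ge n$;*

*(iii) $\kappa>v$ and $\Lambda\ge nv$.*

**Remark 1.** The quantities $R$, $\kappa$, and $\Lambda$ refer to the *realized* schedule. The theorem therefore covers clients that choose their compression ratios after seeing their gradients, and servers that select clients after reading messages.

**Corollary 1** (The price of speedup). *In the setting of Theorem 1, suppose a protocol has $K_{i,t}\le K$, uploads at most $B$ bits in total, and achieves $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $1/2$ on every instance. If $s:=nv/(KT)>1$, then*

$$T\ge n\qquad\text{and}\qquad B\ge s\,n\,d.$$

*Proof.* Case (iii) is impossible, so some run has at least $n$ disjoint windows with $J\ge v$. In particular $T\ge n$. A window $W$ carrying $B_W$ bits has $J(W)\le K|W|B_W/d$. By Cauchy–Schwarz, $n\sqrt{vd/K}\le\sum_W\sqrt{|W|B_W}\le\sqrt{TB}$. $\square$

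**Remark 2.** Take $n=\widetilde\Theta(L\Delta/\epsilon^2)$ and $v=\widetilde\Theta(\sigma^2/\epsilon^2)$. Up to logarithms, $nv$ is then the running time of single-client SGD and $s$ is the speedup. Every faster protocol obeys

$$\text{bits}\times\text{parallel time}=\widetilde\Omega\!\left(\frac{d\,L^2\Delta^2\sigma^2}{\epsilon^6}\right).$$

For $s\le\min\{N,v\}$, Theorem 2 attains this with $\lceil s\rceil$ clients that each upload one rounded dense vector per step. Thus sparsification, error feedback, and adaptive ratios cannot improve the worst-case trade-off by more than logarithmic factors.

**Proof Sketch.** The hard function contains $\Theta(n)$ random keys that must be found in order. Giving each key its own coordinates would leave only about $d/n$ coordinates per key. We instead reuse $O(\log n)$ registers in the manner of a binary counter, so that each key has dimension $\Theta(d/\log n)$. A Fisher information bound then shows that finding a key requires a window with $J\ge v$, unless one client gathers about $v$ gradients alone. Appendix B gives the proof.

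## 3. Capacity-Achieving Compressed FL

FlushFL accumulates gradients in client buffers and empties them one coordinate at a time, at whatever pace the network allows. The server moves when enough gradients have been delivered.

Messages consist of $w$-bit *words*, with $w\ge3$. A word represents $0$ or $\pm2^j$ with $1/U\le 2^j\le U$, where $U=2^{2^{w-3}}$. To encode $y$, we clip it to $[-U,U]$ and round it without bias to a neighboring value, as in natural compression (Horváth et al., 2022). The rounding variance is at most $y^2/8+U^{-2}\mathbb 1\{y\neq0\}$.

The *load* of a word is the number of gradients summed in it. It depends only on the schedule.

---

**Algorithm 1** FlushFL

1. **Require:** $\theta^0$ and constants $a,\gamma>0$ (default $a=\gamma=1$).
2. **for** epochs $e=1,2,\dots$, until the rounds run out, **do**
3. &emsp;The server sets $G=0$. Each client clears its buffer and draws an independent uniform pointer in $\mathbb Z_d$ from shared randomness.
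4. &emsp;**repeat** (one round $t$)
5. &emsp;&emsp;Client $i$ adds $K_{i,t}$ stochastic gradients at $\theta^{e-1}$ to its buffer.
6. &emsp;&emsp;It repeats $b_{i,t}/w$ times: upload the coordinate under the pointer, set it to zero, and advance the pointer cyclically.
7. &emsp;&emsp;The server adds each word to its coordinate of $G$. Over the words of this epoch, it computes $M_1=\frac1d\sum\text{load}$ and $M_2=\frac1d\sum\text{load}^2$.
8. &emsp;**until** $M_1\ge ae$ and $64M_2\le M_1^2$
9. &emsp;Set $\theta^e=\theta^{e-1}-\gamma e^{-1/2}\,G/\|G\|$, using any unit vector if $G=0$.
10. **Output** $\theta^{e-1}$ for a completed epoch $e$ drawn with probability proportional to $e^{-1/2}$, or $\theta^0$ if there is none.

---

### 3.1. Theoretical Results

**Theorem 2.** *Let Assumptions 1 and 2 hold with $f_1=\dots=f_N$. Fix any schedule, revealed round by round, whose message lengths are multiples of $w$. Suppose*

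$$U\ge\frac{\sqrt d+\sqrt Q\,(Q\Gamma^2+\sigma^2)}{\sigma},\qquad\text{where }\Gamma=\sqrt{2L\Delta}+2L\gamma\sqrt T.$$

*Then, for every integer $n\ge0$ with $R(\max\{an,\kappa\})\ge n$, FlushFL satisfies*

$$\mathbb E\|\nabla f(\hat\theta)\|\le Cw\,(1+\log T)\,\frac{\Delta/\gamma+L\gamma+\sigma/\sqrt a}{\sqrt{n+1}}.$$

The condition on $U$ asks only that $w$ be doubly logarithmic in the parameters.

**Corollary 2** (Capacity theorem). *Fix a schedule as in Theorem 2 with $1\le\kappa\le n^\star\sigma^2/(L\Delta)$, and let $d\ge C\log^2(2NQT)$. Over protocols that follow this schedule and instances with a common objective,*

$$\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat\theta)\|=\widetilde\Theta\!\left(\sqrt{L\Delta/n^\star}\right).$$

*Proof.* For the upper bound, use Theorem 2 with $a=\sigma^2/(L\Delta)$, $\gamma=\sqrt{\Delta/L}$, and $n=n^\star$. For the lower bound, use Theorem 1 with $n=n^\star+1\le T+1$ and $v=an\le2Q$. Cases (ii) and (iii) are then impossible. $\square$

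**Remark 3.** With $a=\gamma=1$, the bound is $\widetilde O((\Delta+L+\sigma)/\sqrt{n+1})$. For the normalized class $L=\Delta=\sigma=1$, this one untuned algorithm is optimal up to logarithms on all the schedules of Corollary 2 simultaneously.

We now turn to *uniform sampling*. In each round, independently, $S$ of the $N$ clients are drawn uniformly. Each makes $K$ queries and uploads $b$ bits. Put

$$\omega=\max\{1,d/b\},\qquad x=\frac{\sigma^2}{K\epsilon^2},\qquad T^\star=\frac{L\Delta}{\epsilon^2}\left(1+\frac{x+\min\{\omega x,\sqrt{N\omega x}\}}{S}\right).$$

**Theorem 3.** *Let $\lambda=\log(2+(L\Delta+\sigma^2)/\epsilon^2)$, and suppose $L\Delta/\epsilon^2\ge C\lambda^3$ and $x\ge C\lambda^3\omega$. Consider the number of rounds needed to ensure $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ under Assumptions 1 and 2.*

*(i) If $d\ge C\lambda(\lambda+\log N)$, every protocol needs $\widetilde\Omega(T^\star)$ rounds, even for a common objective.*

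*(ii) For a common objective, $\widetilde O(T^\star)$ rounds suffice.*

*(iii) For arbitrary $f_i$ and $K\ge2$, it suffices to use*

$$\widetilde O\!\left(T^\star+\frac\omega S\Big(\sqrt N\,\frac{L\Delta}{\epsilon^2}+N\Big)\right)$$

*rounds. This is $\widetilde O(T^\star)$ whenever $\sqrt N\le\min\{x,L\Delta/\epsilon^2\}$.*

*In (ii) and (iii), the protocol knows $L,\Delta,\sigma$, the length $b$ is a multiple of $w$, and $U$ exceeds a fixed polynomial in the parameters and their reciprocals. In (iii), the logarithms also involve a known bound on $\max_i\|\nabla f_i(\theta^0)\|$.*

**Remark 4.** Apart from $L\Delta/\epsilon^2$, the optimal number of rounds has three regimes.

| Population | Rounds | Effect of compression |
|---|---|---|
| $N\le x/\omega$ | $\dfrac{L\Delta\sigma^2}{SK\epsilon^4}$ | none |
| $x/\omega\le N\le\omega x$ | $\dfrac{L\Delta\sigma\sqrt{N\omega}}{S\sqrt K\epsilon^3}$ | square-root cost |
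| $N\ge\omega x$ | $\dfrac{\omega L\Delta\sigma^2}{SK\epsilon^4}$ | full cost |

A larger population hurts because a client's buffer goes stale before that client returns to empty it.

### 3.2. Comparisons with Existing Compressed FL Approaches

*Table 1.* Compression-dependent part of the number of rounds, in units of $L\Delta/\epsilon^2$, for $x\ge\omega$ and up to logarithms. In prior work, $\omega$ denotes the compressor parameter.

| Work | Bound | Scope | Term |
|---|---|---|---|
| Huang et al. (2022) | lower and upper | zero-respecting, worst-case compressor, $S=N$ | $\omega$ |
| Tyurin et al. (2024) | lower and upper | zero-respecting, unbiased compressors, common objective, $S=N$ | $\sqrt{\omega x/N}$ |
| SCAFCOM (Huang et al., 2024) | upper | any contractive compressor, arbitrary $f_i$ | $N\sqrt{\omega x}/S$ |
| Theorem 3, under its conditions | lower and upper | all protocols, best $b$-bit encoding | $\min\{\omega x,\sqrt{N\omega x}\}/S$ |

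The closest result is that of Tyurin et al. (2024), who found the square-root term for clients with fixed speeds. We show that no encoding avoids it, and we extend the characterization to varying budgets and partial participation. The improvement over SCAFCOM uses our freedom to design the encoder.

Theorem 2 of Yan et al. (2026) states that compression affects only lower-order terms, uniformly in $N$. No protocol with $b$-bit messages has such a guarantee. For $L=\Delta=\sigma=S=K=1$, $\omega=\epsilon^{-1/2}$, and $N=\lceil\epsilon^{-5/2}\rceil$, Theorem 3 requires $\widetilde\Omega(\epsilon^{-9/2})$ rounds. An initial round with all clients does not change this, since it adds at most one to $R(v)$. The discrepancy traces to their Lemma 2, which applies the momentum recursion to all clients although their algorithm updates only the sampled ones.

## 4. Conclusions

For clients with a common objective and small backlog, the value of a schedule is the number of minibatches it can deliver in sequence. Two cases remain open. One is large backlog, where clients can profitably work alone. The other is a matching upper bound for heterogeneous clients under general schedules.

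## Impact Statement

This work is theoretical and reports no experiments. Its lower bounds are worst-case statements and do not exclude gains from compression on structured problems.

# A. Related Work

**Communication Lower Bounds.** Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) bound the bits needed for convex problems. Acharya et al. (2021) treat convex optimization when each stochastic gradient is quantized separately, and Kim (2026) treats strongly convex quadratics. Our Lemma 2 builds on the Fisher information method of Barnes et al. (2020) and Barnes and Özgür (2021). It adds a separate account of the bits that follow each sample, and it allows private guesses.

**Hard Nonconvex Instances.** Gated chains with hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) combine gates and radial saturation with dense, weakly observed keys, using a separate block for each stage. Zhou et al. (2026) show that $\epsilon^{-2}$ queries are needed in fixed dimension, so long chains that reuse coordinates are known. Our construction also gives every key nearly full dimension and exposes it only through a linear term.

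**Algorithms.** Buffering unsent coordinates is error feedback (Stich et al., 2018). Waiting until a batch has been collected follows Tyurin et al. (2024). Tyurin (2025) characterizes arbitrary computation dynamics without communication limits. Theorem 3(iii) uses recursive and nested gradient differences (Fang et al., 2018; Zhou et al., 2018). Its $\sqrt N\omega/S$ factor appears for unbiased compressors in Tyurin and Richtárik (2023).

# B. Proof of Theorem 1

**The Tree.** Let $\mathcal T_0$ be a leaf. For $m\ge1$, the tree $\mathcal T_m$ has a root of *level* $m$ and left subtree $\mathcal T_{m-1}$. Its right subtree is $\mathcal T_{m-1}$ for odd $m$ and a leaf for even $m$.

Choose $q$ with $n_0:=2^{q-1}\in[4n,8n)$, and set $k=2q=O(\lambda)$. The tree $\mathcal T_k$ has $\bar n=4n_0-2$ internal nodes, of which $n_0$ have level 1. Number the nodes $1,\dots,\bar n$ and the leaves $0,\dots,\bar n$ from left to right, so that leaf $j$ lies between nodes $j$ and $j+1$. On the path to leaf $j$, the last right turn is at node $j$ and the last left turn is at node $j+1$, whenever these nodes exist. No path has three consecutive right turns. Write $m(j)$ for the level of node $j$.

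**The Function.** Let $d_0=\lfloor d/k\rfloor$, $D_m=2^{\lceil m/2\rceil}$, and $E_m=9(m+1)D_m$. Split $\theta$ into blocks $\theta_1,\dots,\theta_k\in\mathbb R^{d_0}$, ignoring leftover coordinates, and put $z_m=\theta_m/\sqrt{D_m}$. Fix smooth nondecreasing functions with these properties:

- $r(t)=t$ on $[0,1.1]$, and $r$ is a constant at most $3/2$ on $[2,\infty)$;
- $\varphi=0$ on $(-\infty,0.6]$ and $\varphi=1$ on $[0.8,\infty)$;
- $0\le\psi\le1$, $\psi=0$ on $(-\infty,0.5]$, and $\psi'\ge1$ on $[0.6,0.8]$.

Let $\chi(z)=r(\|z\|)z/\|z\|$. Its first two derivatives are bounded independently of the dimension. Given keys $u_1,\dots,u_{\bar n}\in\mathbb R^{d_0}$, put $s_j=\langle\chi(z_{m(j)}),u_j\rangle$.

Leaf $j<\bar n$ has value $-D_{m(j+1)}(2+s_{j+1})$, and leaf $\bar n$ has value $0$. A node $j$ of level $m$, whose children have values $H_{\rm left}$ and $H_{\rm right}$, has value

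$$H_j=(1-\varphi(s_j))H_{\rm left}+\varphi(s_j)(H_{\rm right}-E_{m-1})-D_m\psi(s_j).\tag{1}$$

Finally,

$$F(\theta)=H_{\rm root}+\sum_{m=1}^kD_m(\|z_m\|-1)_+^2 .$$

Let $F^{[j]}$ be obtained by replacing $\varphi(s_{j'})$ and $\psi(s_{j'})$ with $0$ for all $j'>j$. Call a key *regular* if its norm lies in $[0.99,1.01]$. Lemma 1 below lists the properties of $F$, with a universal constant $C_1$.

**Scaling.** Put $f(\theta)=10\epsilon\eta F(\theta/\eta)$ with $\eta=10C_1k\epsilon/L$, and add $\mathcal N(0,\sigma^2I/d)$ noise to each gradient. For regular keys, Lemma 1(a) shows that $f$ is $L$-smooth with gap at most $100C_1^2k^2n_0\epsilon^2/L\le\Delta$.

We may therefore work with $F$, target accuracy $1/10$, and noise $\mathcal N(0,C_1^2\nu^2I)$, where

$$\nu=\frac{\sigma}{10C_1\epsilon\sqrt d}.$$

Draw the keys independently from $\mathcal N(0,I/d_0)$, and condition on all of the protocol's own randomness.

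**An Idealized Run.** Order the queries by round, then by local index, then by client. Treat $\hat\theta$ as a final unanswered query of client 1.

The idealized run has one *phase* for each level-1 node, in order. During the phase of node $j+1$, the keys $u_1,\dots,u_j$ are called *revealed*, and queries are answered with $\nabla F^{[j]}$ plus noise. Let $t_1$ be the round in which the phase starts. The phase ends at the first of three events.

- **Hit.** A query has $s_{j+1}\ge1/2$. It is passed unanswered to the next phase.
- **Delivery.** A round $t$ ends with $J([t_1,t])\ge v$. The next phase starts in round $t+1$.
- **Solo.** Some client has received $\lceil2v\rceil$ answers in this phase.

After the last phase, all keys are revealed and $\nabla F$ is used. The run aborts if an irregular key is revealed.

Call it a *skip* if, in the phase of node $j+1$, a query that is not a hit has $s_{j'}\ge1/2$ for some $j'>j+1$. At that moment $u_{j'}$ is independent of the run so far. Since $\|\chi\|\le3/2$, a skip occurs with probability at most $(Q+1)\bar n e^{-d_0/18}\le1/100$. Some key is irregular with probability at most $2\bar ne^{-cd_0}\le1/100$. Outside these two events, the idealized and real runs coincide when they use the same noise.

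**Hits Are Rare.** Condition on the entire history at the start of a phase. Its key $u=u_{j+1}$ is still $\mathcal N(0,I/d_0)$. Continue the phase with the hit test switched off. This does not change the run before the first hit.

By Lemma 1(c), an answer has the form $g(\theta)+A(\theta)u+\mathcal N(0,C_1^2\nu^2I)$ with $\|A\|\le C_1$. It has the same law as

$$g(\theta)+A(\theta)(u+\nu\xi)+\nu(C_1^2I-AA^\top)^{1/2}\xi',$$

where $\xi$ and $\xi'$ are independent standard Gaussians. Condition on all the vectors $\xi'$. The clients then act deterministically on private samples $u+\nu\xi$.

Write the messages of the phase one bit at a time. Since they are prefix-free, the bits written so far determine the next writer. Stop just before a bit that would bring $J$ to $v$ or more; the phase contains no further query after that point.

This is a protocol as in Lemma 2. Its parameter $m$ is the least power of two that is at least $2v$, its budget is $V=dv/d_0\le2kv$, and its guesses are the vectors $\chi(z_1)$ of the queries. Since $d_0\nu^2\ge\sigma^2/(200C_1^2k\epsilon^2)$, our choices of $\epsilon$ and $d$ meet the hypotheses of the lemma. Each phase therefore ends in a hit with conditional probability at most $1/20$. By Markov's inequality, there are fewer than $n_0/2$ hits with probability at least $9/10$.

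**Counting Phases.** Suppose that the keys are regular, no skip occurs, there are fewer than $n_0/2$ hits, and (i) fails. By Lemma 1(b), the output has $s_{\bar n}>0.8$. Node $\bar n$ is the root and does not have level 1, so all $n_0$ phases have ended. More than $2n$ of them ended by delivery or solo.

Suppose also that (iii) fails. There are two cases.

- If $\kappa\le v$, then by round $t$ a client has made at most $J([t_1,t-1])+\kappa<2v$ queries in the phase. No phase ends solo.
- If $\Lambda<nv$, recall that there are $\Lambda$ pairs (round, local index). A solo phase advances this pair at least $2v-1\ge v$ times. Fewer than $n$ phases end solo.

In both cases at least $n$ phases end by delivery. Their windows are disjoint, so (ii) holds.

Given regular keys, all three alternatives thus fail with probability at most $0.11/0.99<1/8$. Averaging over the protocol's randomness and fixing a suitable choice of regular keys proves the theorem. $\square$

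### B.1. Proof of Technical Lemmas

**Lemma 1.** *There is a universal $C_1$ such that the following hold.*

*(a) For regular keys, $\nabla F$ is $C_1k$-Lipschitz and $F(0)-\inf F\le C_1kn_0$.*

*(b) For regular keys, $\|\nabla F(\theta)\|\le1/10$ implies $s_{\bar n}>0.8$.*

*(c) If $m(j+1)=1$ and $u_1,\dots,u_j$ are regular, then $\nabla F^{[j]}(\theta)=g(\theta)+A(\theta)u_{j+1}$, where $g$ and $A$ involve only $u_1,\dots,u_j$, and $\|A\|\le C_1$.*

*Proof.* **(a)** We first show that every copy of $\mathcal T_m$ has its value in $[-E_m,0]$. Since $|s_j|<2$, all values are nonpositive. A leaf below a level-1 node has value at least $-8\ge-E_0$. The right leaf of a node of even level $m$ has value at least $-4D_{m+2}=-8D_m$. By (1) and induction, a node of level $m$ has value at least

$$-2E_{m-1}-D_m\ge-E_m\quad(m\text{ odd}),\qquad -E_{m-1}-9D_m=-E_m\quad(m\text{ even}).$$

Hence the gap is at most $E_k=18(k+1)n_0$.

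For smoothness, let $W_j$ be the product of the weights $\varphi$ or $1-\varphi$ along the path from the root to node $j$. Let $\Phi_j$ be the product of the at most two weights $\varphi$ along the path from the left child of $j$ to leaf $j-1$. Expanding (1) gives $H_{\rm root}=\sum_jW_jh_j$, where, for $\ell=m(j)$,

$$h_j=-E_{\ell-1}\varphi(s_j)-D_\ell\psi(s_j)-D_\ell(1-\varphi(s_j))\,\Phi_j\,(2+s_j).$$

The function $h_j$ involves only $z_\ell,z_{\ell-1},z_{\ell-2}$. It and its first two derivatives are bounded by $CkD_\ell$.

The product $W_j$ has one factor for each level above $\ell$, and the two weights at each node sum to one. Differentiating in $z_m$ replaces the pairs of weights at level $m$ by pairs whose norms sum to at most $C$. Summing from the bottom of the tree upward, over all nodes $j$ of level $\ell$, gives

$$\sum_j W_j\le1,\qquad\sum_j\|\nabla_{z_m}W_j\|\le C,\qquad\sum_j\|\nabla_{z_m}\nabla_{z_{m'}}W_j\|\le C.$$

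Only levels $\ell\le\min\{m,m'\}+2$ contribute to the $(m,m')$ block of the Hessian of $H_{\rm root}$. That block therefore has norm at most $CkD_{\min\{m,m'\}}$. In the variables $\theta$, its norm is at most $Ck\,2^{-|m-m'|/4}$. Summing along rows bounds the Hessian by $Ck$. The penalty is a squared distance to a convex set, so its gradient is 2-Lipschitz.

**(b)** We use the following fact. If $u$ is regular, $\beta\ge1$, and

$$\left\|\nabla_z\left[-\beta\langle\chi(z),u\rangle+(\|z\|-1)_+^2\right]\right\|\le1/10,\tag{2}$$

then $\langle\chi(z),u\rangle>0.8$.

To prove it, put $t=\|z\|$. If $t\le1$, the gradient is $-\beta u$. If $t\ge2$, its radial component is at least $2$. Hence $1<t<2$. Write $u=\alpha z/t+u_\perp$ with $u_\perp\perp z$. The tangential component has norm $\beta r(t)\|u_\perp\|/t$, so $\|u_\perp\|\le0.2$ and $|\alpha|\ge0.96$. The radial component is $-\beta r'(t)\alpha+2(t-1)$. For negative $\alpha$, this is at least $0.96$ when $t\le1.1$ and at least $0.2$ otherwise. Hence $\alpha\ge0.96$, and $\langle\chi(z),u\rangle=r(t)\alpha>0.8$.

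Now let $\|\nabla F(\theta)\|\le1/10$, so that $\|\nabla_{z_m}F\|\le D_m/10$ for every $m$. We walk down from the root, keeping $W_j=1$ at the current node $j$. Let $m$ be its level. All other nodes of that level have weight zero, so (2) holds for $z_m$ and $u_j$ with

$$\beta=\frac{\varphi'(s_j)}{D_m}(H_{\rm left}-H_{\rm right}+E_{m-1})+\psi'(s_j)+(1-\varphi(s_j))\Phi_j .$$

All three terms are nonnegative by the range bound in (a). If $s_j\in[0.6,0.8]$, then $\beta\ge1$, which contradicts the fact above. So either $s_j>0.8$ and we turn right, or $s_j<0.6$ and we turn left. In the second case the fact also forces $\Phi_j<1$. In both cases the chosen child has weight one.

If the walk ever turns left, let $j$ be its last left turn. All later turns are right turns, so $\Phi_j=1$, a contradiction. Thus the walk turns right at the root, which is node $\bar n$.

**(c)** In $F^{[j]}$, every leaf $j'>j$ has weight zero, because its path turns right at node $j'$. The only term involving an unrevealed key comes from leaf $j$. It equals $-D_1W\,(2+\langle\chi(z_1),u_{j+1}\rangle)$, where $W\in[0,1]$ involves only revealed keys. Since $\|\nabla_\theta W\|^2\le C\sum_m1/D_m\le C$, the claim follows. $\square$

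**Lemma 2.** *Let $u\sim\mathcal N(0,I/d_0)$. Client $i\le N$ holds samples $Y_{i,r}=u+\nu\xi_{i,r}$ for $r\le m=2^h$, where the $\xi_{i,r}$ are independent standard Gaussians in $\mathbb R^{d_0}$.*

*The clients write a bounded number of bits on a public board. The board determines when to stop, who writes next, and how long an initial segment of its samples the writer has seen. This length never decreases. Each bit is a function of the board and that segment. Let $b_{i,r}$ count the bits that client $i$ writes after seeing sample $r$, and suppose that always*

$$\sum_{i,r}\min\{d_0,b_{i,r}\}\le d_0V,\qquad\text{where } m\le4V.$$

*Each client then makes at most $m+1$ guesses of norm at most $3/2$, using the board and its own samples. If $(h+1)V\le c\,d_0\nu^2$ and $d_0\ge C\log(2Nm)$, then with probability at least $19/20$ every guess has inner product less than $1/2$ with $u$.*

*Proof.* Let $\Pi$ be the final board, and let $P_u$ denote probability given $u$. Every partial board corresponds to a product event $\{Y_i\in A_i\text{ for all }i\}$. In particular, $P_u(\Pi)=\prod_iP_u(A_i)$. Given $u$, the clients' data remain independent conditionally on the board.

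*Step 1: one block of samples.* Fix $u$. Let $I_0=\{1\}$ and $I_\ell=(2^{\ell-1},2^\ell]$ for $1\le\ell\le h$. Put

$$X_{i,\ell}=|I_\ell|^{-1/2}\sum_{r\in I_\ell}\xi_{i,r},\qquad\beta_{i,\ell}=\min\{d_0,b_{i,\min I_\ell}\}.$$

We claim that

$$\mathbb E\|\mathbb E[X_{i,\ell}\mid\Pi]\|^2\le5\,\mathbb E\beta_{i,\ell}.\tag{3}$$

Drop the indices, and call a bit *relevant* if client $i$ writes it after seeing the first sample of the block. Let $\Pi'$ be the board stopped after $d_0$ relevant bits. Every other bit is conditionally independent of $X$ given the preceding board. The chain rule therefore gives $I(X;\Pi')\le(\log2)\,\mathbb E\beta$.

Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $X$ given $\Pi'$ from $\mathcal N(0,I)$, so that $\mathbb E\mathcal K=I(X;\Pi')$. The Donsker–Varadhan inequality, applied to linear functions and to $\|X\|^2/4$, gives

$$\|\mathbb E[X\mid\Pi']\|^2\le2\mathcal K,\qquad\mathbb E[\|X\|^2\mid\Pi']\le4\mathcal K+2d_0\log2.$$

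If $\beta<d_0$, then $\Pi=\Pi'$ and we use the first bound. If $\beta=d_0$, we use Jensen's inequality and the second. The total is at most $6(\log2)\,\mathbb E\beta$, which proves (3).

*Step 2: information in the board.* The score is

$$\nabla_u\log P_u(\Pi)=\frac1\nu\sum_\ell|I_\ell|^{1/2}\sum_i\mathbb E[X_{i,\ell}\mid\Pi,u].$$

For fixed $\ell$, the conditional means of the $X_{i,\ell}$ evolve as martingales starting at zero, and each bit moves only its writer's martingale. They are therefore orthogonal across clients. Since $b_{i,r}$ is nonincreasing in $r$, we also have $\sum_\ell|I_\ell|\beta_{i,\ell}\le3\sum_r\min\{d_0,b_{i,r}\}$. Cauchy–Schwarz over $\ell$ and (3) give

$$\mathbb E\|\nabla_u\log P_u(\Pi)\|^2\le15(h+1)d_0V/\nu^2.$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that, under $\mathcal N(0,I/d_0)$, every smooth positive $g$ satisfies

$$\mathbb E[g\log g]-\mathbb Eg\,\log\mathbb Eg\le\frac1{2d_0}\,\mathbb E\frac{\|\nabla g\|^2}{g}.$$

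Apply it to $u\mapsto P_u(\Pi)$ for each possible board and sum. We obtain $I(u;\Pi)\le8(h+1)V/\nu^2\le8cd_0$.

*Step 3: private guesses.* Let $\bar P$ be the marginal law of $\Pi$, and let $p_u$ be the density of $Y_i$ given $u$. For each $i$, define a reference law as follows. Draw $\Pi\sim\bar P$, then $Y_i\sim P_0(\cdot\mid A_i)$, and then $u$ independently from its prior. The true law of $(u,\Pi,Y_i)$ has density

$$\frac{P_u(\Pi)}{\bar P(\Pi)}\cdot\frac{p_u(Y_i)}{p_0(Y_i)}\cdot\frac{P_0(A_i)}{P_u(A_i)}$$

with respect to the reference law. We bound the three factors under the true law.

- The positive part of the logarithm of the first factor has mean at most $I(u;\Pi)+1$. This factor does not depend on $i$.
- Given $u$ with $\|u\|\le2$, the second factor has mean $e^{m\|u\|^2/\nu^2}\le e^{16cd_0}$.
- The third factor has mean $\sum_\Pi P_0(A_i)\prod_{i'\ne i}P_u(A_{i'})=1$.

By Markov's inequality and a union bound, with probability at least $39/40$ all three factors are at most $e^{d_0/100}$ for every $i$. Under the reference law, each guess succeeds with probability at most $e^{-d_0/18}$. The probability of any success is thus at most

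$$\frac1{40}+N(m+1)\,e^{3d_0/100-d_0/18}\le\frac1{20}.\qquad\square$$

# C. Proof of Theorem 2

We use the standard inequality for normalized steps (cf. Cutkosky and Mehta, 2020). For any $\hat g$ and $\gamma'>0$, smoothness and the triangle inequality give

$$f\!\left(\theta-\gamma'\frac{\hat g}{\|\hat g\|}\right)\le f(\theta)-\gamma'\|\nabla f(\theta)\|+2\gamma'\|\hat g-\nabla f(\theta)\|+\frac{L\gamma'^2}2.\tag{4}$$

The number $E$ of completed epochs depends only on the schedule. Suppose $E\ge1$. Apply (4) with $\hat g=G/M_1$, use Lemma 3 and $M_1\ge ae$, and sum over epochs. Since $\sum_{e\le E}e^{-1/2}\ge\sqrt E$,

$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac{2\Delta/\gamma+(L\gamma+16\sigma/\sqrt a)(1+\log E)}{\sqrt E}.$$

If $E=0$, then $\|\nabla f(\theta^0)\|\le\sqrt{2L\Delta}\le\Delta/\gamma+L\gamma$. It remains to show that $E+1\ge(n+1)/(64w^2)$.

Consider an epoch that has so far run over $[t_1,t]$. A gradient from round $r$ has had $\min\{d,b_i[r,t]/w\}$ coordinates uploaded. Hence $M_1\ge J([t_1,t])/w$.

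Next, every load is at most $w\kappa$. A word sent in round $t$ contains only gradients from rounds $r$ with $b_i[r,t-1]<wd$. Among these rounds, those with $b_i[r,t-1]<d$ hold at most $\kappa$ gradients. Remove them, and repeat with the latest remaining round in place of $t$. Each repetition uses up at least $d$ bits, so $w$ repetitions remove all the rounds. It follows that $M_2\le w\kappa M_1$.

Let $v=\max\{an,\kappa\}$. The last two bounds show that an epoch $e\le n$ has ended by the time it contains a window with $J\ge64w^2v$. Since $R(v)\ge n$, superadditivity provides $\lfloor n/(64w^2)\rfloor$ disjoint windows of this kind. By induction, epoch $e$ ends no later than the $e$-th of them. Thus $E\ge\lfloor n/(64w^2)\rfloor$, as required. $\square$

### C.1. Proof of Technical Lemmas

**Lemma 3.** *For a completed epoch with $g=\nabla f(\theta^{e-1})$, conditionally on the earlier epochs,*

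$$\mathbb E\|G/M_1-g\|\le\|g\|/4+4\sigma/\sqrt{M_1}.$$

*Proof.* Let $Z_{i,j}$ be the number of client $i$'s gradients whose coordinate $j$ is uploaded in the epoch. The uniform pointers give $\sum_i\mathbb EZ_{i,j}=M_1$.

Because uploads are cyclic, $Z_{i,j}-\min_{j'}Z_{i,j'}$ is at most the load of the last word for coordinate $j$, and it is zero if there is no such word. The minimum does not depend on the pointer. So $\operatorname{Var}Z_{i,j}\le\frac1d\sum\text{load}^2$, where the sum is over client $i$'s words. Independence of the pointers gives $\operatorname{Var}\sum_iZ_{i,j}\le M_2$.

Let $G^\circ$ be the server's sum without clipping or rounding, and put $\mathcal V=M_2\|g\|^2+M_1\sigma^2$. Each word's coordinate is uniform, and the gradient noises are centered, independent of one another, and independent of the pointers. Writing $y$ for the exact value of a word, we get

$$\mathbb E\|G^\circ-M_1g\|^2\le\mathcal V,\qquad\mathbb E\sum_{\rm words}y^2\le\mathcal V.$$

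At most $dM_1$ words have positive load. Rounding thus adds a conditionally centered error with second moment at most $\mathcal V/8+dM_1/U^2\le\mathcal V/8+M_1\sigma^2$.

Clipping adds an error of norm at most $\sum y^2/U$. Since $\|g\|\le\Gamma$, $M_2\le QM_1$, and $M_1\le Q$, its mean is at most $\sigma\sqrt{M_1}$.

Altogether, $\mathbb E\|G-M_1g\|\le2\sqrt{\mathcal V}+2\sigma\sqrt{M_1}$. The claim follows from $M_2\le M_1^2/64$. $\square$

# D. Proof of Theorem 3

Let $p=S/N$ and

$$\bar J(\tau)=KS\tau\min\{1,(1+\tau p)/\omega\}.$$

Let $\tau(v)$ be the least positive integer $\tau$ with $\bar J(\tau)\ge v$. For $\alpha\ge1$, we have $\alpha\bar J(\tau)\le\bar J(\alpha\tau)\le\alpha^2\bar J(\tau)$. Solving for $\tau$ gives

$$\tau(v)\asymp1+\frac v{SK}+\min\left\{\frac{\omega v}{SK},\sqrt{\frac{\omega v}{SKp}}\right\}.$$

Hence $T^\star\asymp(L\Delta/\epsilon^2)\,\tau(\sigma^2/\epsilon^2)$. The backlog satisfies $\kappa\le K\lceil\omega\rceil\le2K\omega$.

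**Part (i).** We may assume $T\le T^\star$, so that $\log Q=O(\lambda+\log N)$. Take $n=L\Delta/(C'\lambda^3\epsilon^2)$ and $v=\sigma^2/(C'\lambda^3\epsilon^2)$, with $C'$ large enough that the accuracy in Theorem 1 is at least $2\epsilon$. The hypotheses give $v\ge\kappa$ and $n\ge256$. A protocol with expected error at most $\epsilon$ must then have $\Pr(R(v)\ge n)\ge3/8$.

Put $\tau=\tau(v)$. If $\tau=1$, we conclude from $R(v)\le T$. Otherwise $\bar J(2\tau)\le16\bar J(\tau-1)<16v$. At most $T/\tau$ disjoint windows are longer than $\tau$. Every other window lies in one of $\lceil T/\tau\rceil$ overlapping blocks of length at most $2\tau$. By superadditivity and Lemma 4,

$$\mathbb ER(v)\le T/\tau+16\lceil T/\tau\rceil.$$

Hence $T=\Omega(n\tau)=\widetilde\Omega(T^\star)$.

**Part (ii).** Take $n=\lceil L\Delta/\epsilon^2\rceil$ and $v=2\sigma^2/\epsilon^2$. Run FlushFL with the constants of Corollary 2 for $6n$ blocks of $32\tau(v)$ rounds. Note that $v\ge\max\{an,\kappa\}$.

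By Lemma 4 and a Chernoff bound, $R(v)\ge n$ except with probability $e^{-n/4}$. Apply Theorem 2 conditionally on the schedule, using $0$ in place of $n$ on the exceptional event. The expected error is $\widetilde O(\epsilon)$. Reducing $\epsilon$ by the hidden factor finishes the proof.

**Part (iii).** Put $\gamma=\epsilon/(2L)$, $\ell=\lceil N^{1/4}\rceil$, $\omega'=\max\{1,wd/b\}$, and

$$\tau=\left\lceil C\left(w\,\tau(\sigma^2/\epsilon^2)+\ell^2\omega'/S\right)\right\rceil.$$

We take $n=\lceil8L\Delta/\epsilon^2\rceil$ normalized steps of length $\gamma$ and output the starting point of a uniformly random step. Two routines supply the gradient estimates.

- *Refresh.* Every client averages $\lceil C\sigma^2/(N\epsilon^2)\rceil$ gradients and rounds the result to a grid of spacing $c\epsilon/\sqrt d$. It uploads this vector in $\widetilde O(d)$ bits. The server's average has root-mean-square error at most $\epsilon/24$. Each client needs $\widetilde O(x/N+\omega)$ participations, and we allot $\widetilde O((x+N\omega)/S)$ rounds.

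- *Difference.* If $\tau p\le\omega'$ and $\|\theta-\theta'\|\le\ell\gamma$, Lemma 5 estimates $\nabla f(\theta)-\nabla f(\theta')$ in $\tau$ rounds, without bias and with root-mean-square error at most $\epsilon/24$.

We analyze the run in which no number overflows and every refresh finishes. The steps have fixed length, so all gradients along any run are polynomially bounded. By Chebyshev's inequality for overflows and a Chernoff bound for participations, the actual run differs from this one with inverse-polynomial probability. Logarithmic factors suffice to make this event contribute at most $\epsilon/4$ to the expected error.

If $\tau p>\omega'$, a refresh takes $\widetilde O(\tau)$ rounds, and we refresh at every step.

Otherwise, we refresh every $\ell^2$ steps and make the current point an *anchor*. At each step, we add one difference estimate to the gradient estimate at the anchor. Every $\ell$ steps we move the anchor to the current point, updating its estimate by the average of $\ell$ independent difference estimates. Between refreshes there are at most $\ell$ such updates. Their errors are martingale differences, each with second moment at most $(\epsilon/24)^2/\ell$.

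In both cases every gradient estimate has expected error at most $\epsilon/8$. By (4), the expected gradient norm of the output is at most $\Delta/(\gamma n)+\epsilon/4+L\gamma/2\le3\epsilon/4$.

The number of rounds is $\widetilde O(n\tau)$ in the first case. In the second it is

$$2n\tau+(n/\ell^2+1)\,\widetilde O\big((x+N\omega)/S\big).$$

Both are within the claimed bound. Finally, if $\sqrt N\le\min\{x,L\Delta/\epsilon^2\}$, then $\sqrt N\omega\le\min\{\omega x,\sqrt{N\omega x}\}$ and $N\le\sqrt NL\Delta/\epsilon^2$. The additional terms are then $O(T^\star)$. $\square$

### D.1. Proof of Technical Lemmas

**Lemma 4.** *A fixed window of $\tau$ rounds satisfies $\bar J(\tau)/16\le\mathbb EJ\le\bar J(\tau)$ and $\Pr(J\ge\bar J(\tau)/32)\ge1/3$.*

*Proof.* The upper bound follows from Jensen's inequality. For the lower bounds, consider a participation in the first $\lceil\tau/2\rceil$ rounds. The number of later participations of that client dominates $\mathrm{Bin}(\lfloor\tau/2\rfloor,p)$. A binomial variable is at least the floor of its mean with probability at least $1/2$, and $1+\lfloor p\lfloor\tau/2\rfloor\rfloor\ge(1+\tau p)/4$.

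Thus, with probability at least $1/2$, this participation contributes at least $\frac K4\min\{1,(1+\tau p)/\omega\}$ to $J$. This gives the bound on the mean. The fraction of early participations that contribute this much lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. $\square$

**Lemma 5.** *Let $K\ge2$ and $\mu:=\tau p\le\omega'$. Run lines 3 and 5–7 of Algorithm 1 for $\tau$ rounds, without clipping, with each participant adding $K'=\lfloor K/2\rfloor$ differences of independent stochastic gradients at $\theta$ and $\theta'$. Let $\bar M=\mathbb EM_1$. Then $G/\bar M$ is unbiased for $\nabla f(\theta)-\nabla f(\theta')$, with mean squared error at most*

$$C\left(\frac{w\sigma^2}{\bar J(\tau)}+\frac{\omega'L^2\|\theta-\theta'\|^2}{S\tau}\right).$$

*Proof.* Let $\delta_i=\nabla f_i(\theta)-\nabla f_i(\theta')$, and define $Z_{i,j}$ as in Lemma 3, now counting differences. By symmetry $\mathbb EZ_{i,j}=\bar M/N$, so the estimate is unbiased. Lemma 4, applied with $K'$ and $wd$ in place of $K$ and $d$, gives

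$$\bar M\ge cNK'\mu(1+\mu)/\omega'\qquad\text{and}\qquad\bar M\ge c\bar J(\tau)/w.$$

Client $i$ participates $X\sim\mathrm{Bin}(\tau,p)$ times. We have $Z_{i,j}\le K'X$, and given $X$ it is nonzero with probability at most $X/\omega'$. Hence

$$\zeta:=\mathbb EZ_{i,j}^2\le K'^2\,\mathbb EX^3/\omega'\le CK'^2\mu(1+\mu)^2/\omega'.$$

The mean of $Z_{i,j}$ over the pointer is a nondecreasing function of client $i$'s participation indicators. Indicators from independent rounds of sampling without replacement are negatively associated: nondecreasing functions of disjoint subsets of them have nonpositive covariance (Joag-Dev and Proschan, 1983). The pointers are independent, so the exchangeable variables $Z_{1,j},\dots,Z_{N,j}$ have a common covariance in $[-\zeta,0]$. Therefore

$$\operatorname{Var}\sum_iZ_{i,j}\delta_{i,j}\le2\zeta\sum_i\delta_{i,j}^2.$$

Gradient noise contributes at most $2\sigma^2\bar M$ to the variance of $G$. The squared loads of client $i$ at coordinate $j$ sum to at most $Z_{i,j}^2$, so rounding contributes at most $\zeta\sum_i\|\delta_i\|^2+C\sigma^2\bar M$. Add these terms, divide by $\bar M^2$, and use $\|\delta_i\|\le L\|\theta-\theta'\|$ and $N\mu=S\tau$. $\square$
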